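\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\thetamin}{\theta_{\min}}
\DeclareMathOperator{\var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf The Sample Complexity of Monotonic Updates in\\ Network Inference from Co-Occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-occurrence lists the vertices of a path through a network but not their order. Rabbat, Figueiredo and Nowak fit a Markov chain to such data by Monte Carlo EM, and bounded the number of importance samples that makes an update monotonic with high probability. Their bound is quadratic in the size of the data and in the inverse of the exact EM gain, and it requires all posterior transition probabilities to be bounded away from zero. We show that, with a smoothed M-step, both dependences are linear up to a logarithm and the assumption is unnecessary. We then determine, up to constant factors, how many posterior draws per observation an update needs. Let $N$ be the length of the longest path, $d$ the number of candidate transitions, and $t=\log(4/\delta)$. Let $\Gamma$ be a stationarity gap which, for known endpoints, agrees with the exact EM gain up to a factor logarithmic in the smallest positive transition probability. A damped update is strictly monotonic with probability $1-\delta$ after $O(Nt/\Gamma)$ draws, whatever the number of observations and the size of the network. Certifying monotonicity without knowing $\Gamma$ takes $O((\sqrt{Ndt}+Nt)/\Gamma)$ draws, and gaining a constant fraction of $\Gamma$ takes $O((d+Nt)/\Gamma)$. All three rates are optimal in the worst case among rules that see the data through simulated transition counts. After a logarithmic start-up, a draw costs a number of importance samples proportional to a given bound on the importance weights. As in the earlier work, these weights may be exponential in $N$.
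\end{abstract}

\section{Network Inference and Monotonic Monte Carlo Updates}

In communication networks and in biological signalling, it is often much easier to find out which components take part in a transmission than to find out the order in which they act. Rabbat, Figueiredo and Nowak \cite{rfn} called such unordered records \emph{co-occurrences}. They modelled each one as a shuffled sample path of a Markov chain and estimated the chain with the EM algorithm. A combinatorial form of the reconstruction problem was later studied in \cite{gripon}.

The exact E-step sums over all orderings of each observation, so for long paths it is replaced by importance sampling. The resulting Monte Carlo EM algorithm \cite{wei} can move downhill. The main theorems of \cite{rfn} give sample sizes that make this unlikely. For $T$ observations of length $N$, the number of samples per observation needed for a monotonic update is, up to a logarithm, of order
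\[
\frac{b}{\lambda}\Big(1+\frac{TN}{\Delta^*}\Big)^2 .
\]
Here $\Delta^*$ is the gain of the exact EM step, $b$ bounds the importance weights, and $\lambda<1/N$ is an assumed lower bound on every posterior transition probability. The experiments in \cite{rfn} succeed with far fewer samples, which raises the question of how many are really needed.

Other work on Monte Carlo EM does not answer this question. The general convergence theory is asymptotic \cite{fort03,neath}. The sample size rules of Booth and Hobert \cite{booth} and of Caffo, Jank and Jones \cite{caffo} rest on normal approximations. Nonasymptotic analyses of stochastic variants of EM, such as \cite{fort21}, bound an expected measure of stationarity over a whole run and do not control the sign of an individual step. We know of no published improvement of the finite-sample monotonicity bounds in \cite{rfn}.

Our first result keeps the E-step of \cite{rfn} and adds a small constant to the estimated counts. This removes the assumption on $\lambda$ and replaces the displayed quantity by $b(1+TN^2/\Delta^*)$. Our main results go further by distinguishing three goals: to ascend, to certify ascent, and to gain a constant fraction of what is available. At fixed confidence they require of order
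\[
\frac{N}{\Gamma},\qquad \frac{\sqrt{Nd}}{\Gamma},\qquad \frac{d}{\Gamma}
\]
posterior draws per observation, respectively. Here $d$ counts the candidate transitions, and $\Gamma$ is a gap that vanishes exactly when $\Delta^*$ does. Proposition~\ref{prop:gap} compares the two. The upper bounds hold for every data set and every current estimate with positive likelihood and positive gap. The matching worst-case lower bounds hold for rules that work from simulated transition counts. The first rate does not involve $T$ or the size of the network. The undamped M-step does not attain it, and can need of order $d/\Gamma$ draws merely to ascend.

Several ingredients come from elsewhere. Damped EM steps appear in \cite{bauer,delyon}. Bollapragada, Byrd and Nocedal \cite{bollapragada} exploit the fact that finding a direction of improvement is cheaper than estimating a gradient accurately. Add-constant estimators are standard for relative entropy loss \cite{han,mourtada}. Our certificate is a finite-sample counterpart of the test in \cite{caffo}, built from products of the kind used in \cite{waudby}. Its square-root rate parallels that of distribution testing \cite{paninski,diakonikolas}. The lower bounds apply the usual two-point, mixture and hypercube methods \cite{tsybakov,paninski}. The main new step is a deviation inequality for the damped update in which the dimension is multiplied by the step size, and in which no lower bound on any probability appears.

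Section~\ref{sec:model} fixes notation and recalls the bounds of \cite{rfn}. Section~\ref{sec:steps} describes the updates. Section~\ref{sec:mono} states the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} discusses limitations. Proofs are given in the appendices.

\section{Problem Formulation}
\label{sec:model}

Let $S$ be a finite set of vertices. The data $\cY$ consist of $T$ subsets of $S$, of sizes $N_1,\dots,N_T\ge2$, and $N=\max_m N_m$. We collect the parameters of the Markov chain in one stochastic matrix $\theta$. Its row $i\in S$ holds the transition probabilities out of $i$, and an extra row $0$ holds the initial distribution. An ordering $(x_1,\dots,x_{N_m})$ of the $m$th observation is identified with the set of pairs
\[
\tau=\{(0,x_1),(x_1,x_2),\dots,(x_{N_m-1},x_{N_m})\}.
\]
We also treat the case of \emph{known endpoints}, in which $x_1$ and $x_{N_m}$ are given for every observation. The initial distribution is then estimated directly, so we omit row $0$ and the pair $(0,x_1)$.

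Fix a current estimate $\theta'$ under which the data have positive likelihood. The posterior law of the $m$th ordering is $P_m[\tau]\propto\prod_{e\in\tau}\theta'_e$. The exact E-step computes the expected counts
\[
n_e=\sum_{m=1}^T P_m[e\in\tau],\qquad n_i=\sum_j n_{ij}.
\]
The increase of the EM objective at a candidate $\theta$ is
\[
\Delta(\theta)=Q(\theta;\theta')-Q(\theta';\theta')=\sum_{e:\,n_e>0} n_e\log\frac{\theta_e}{\theta'_e}.
\]
Its maximum $\Delta^*$ is attained at $\theta^*_{ij}=n_{ij}/n_i$, with rows having $n_i=0$ arbitrary. As in \cite{rfn}, an update is \emph{monotonic} if $\Delta(\theta)\ge0$. We call it \emph{strictly monotonic} if $\Delta(\theta)>0$. The log-likelihood always increases by at least $\Delta(\theta)$.

Let $\cE$ contain the pairs $(i,j)$ of distinct vertices that occur together in some observation and have $\theta'_{ij}>0$. For unknown endpoints, let it also contain $(0,j)$ for every observed vertex $j$. These are the \emph{candidate transitions}, and their number satisfies
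\[
d=|\cE|\le\min\Big\{|S|^2,\ \sum_m N_m^2\Big\}.
\]

For each $m$ we can draw orderings independently from a distribution $R_m$, and evaluate the weight $P_m/R_m$ up to a constant factor. We are given a number $b_m$ with $P_m\le b_mR_m$, and $L_m$ denotes the number of samples drawn from $R_m$.

Theorem~1 of \cite{rfn} assumes that all parameters are at least $\thetamin>0$. It yields $\Delta>-\epsilon$ with probability $1-\delta$ when
\begin{equation}
L_m=\frac{2T^2N_m^4b_m^2|\log\thetamin|^2}{\epsilon^2}\log\frac{2N_m^2}{1-(1-\delta)^{1/T}}.
\label{eq:old1}
\end{equation}
Theorem~2 of \cite{rfn} assumes that $P_m[e\in\tau]>\lambda$ for every pair $e$ belonging to some ordering of observation $m$. It yields $\Delta\ge0$ with probability $1-\delta$ when
\begin{equation}
L_m=\frac{27b_m}{\lambda}\Big(1+\frac{2\sum_{m'}N_{m'}}{\Delta^*}\Big)^2\log\frac{4\sum_{m'}N_{m'}^2}{\delta}.
\label{eq:old2}
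\end{equation}
Throughout, $\delta\in(0,1)$. We have not tried to optimize numerical constants.

\section{Monte Carlo E-Steps and a Damped M-Step}
\label{sec:steps}

\subsection{Weighted Counts and Smoothing}

Given samples $\tau^{m,l}\sim R_m$ with weights $z_{m,l}=P_m[\tau^{m,l}]/R_m[\tau^{m,l}]$, the E-step of \cite{rfn} estimates $n_e$ by
\[
n^{\rm w}_e=\sum_{m=1}^T\frac{\sum_{l=1}^{L_m}z_{m,l}\,\mathbb{I}\{e\in\tau^{m,l}\}}{\sum_{l=1}^{L_m}z_{m,l}},
\]
with $0/0=0$. For $\beta>0$, the \emph{smoothed update} is obtained by normalizing the rows of
\begin{equation}
n^+_e=(n^{\rm w}_e+3\beta)\,\mathbb{I}\{e\in\cE\}.
\label{eq:smooth}
\end{equation}
Rows that contain no pair of $\cE$ are left unchanged.

\subsection{Posterior Sweeps}

The weighted counts are biased, and the biases of different observations need not cancel. For our sharper results we use the same samples in a rejection scheme, as is often done in Monte Carlo EM \cite{booth}. A \emph{sweep} consists of one independent draw from each of $P_1,\dots,P_T$. Its \emph{count matrix} records how many of these $T$ orderings use each pair.

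\begin{prop}
\label{prop:reject}
For every integer $M\ge1$ there is a procedure that uses
\[
L_m\le 8b_m\big(M+6\log(3T/\delta)\big)
\]
importance samples for observation $m$ and, conditionally on an event of probability at least $1-\delta$, returns $M$ independent sweeps. It needs the weights only up to constant factors.
\end{prop}

\subsection{The Damped M-Step}

Let $c_i$ be the number of observations that contain $i$, not counting those in which $i$ is a known destination. If row $0$ is present, let $c_0=T$. Let $\widehat n$ be the average count matrix of $M$ independent sweeps, with row sums $\widehat n_i\le c_i$. For $0<\eta\le1$, the \emph{damped update} is the stochastic matrix
\begin{equation}
\theta^\eta_{ij}=\theta'_{ij}+\frac{\eta}{c_i}\big(\widehat n_{ij}-\widehat n_i\theta'_{ij}\big).
\label{eq:damped}
\end{equation}
Rows with $c_i=0$ are left unchanged. For known endpoints $\widehat n_i=c_i$, so this update moves a fraction $\eta$ of the way to the usual M-step.

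To measure how far $\theta'$ is from a fixed point, put
\[
a_{ij}=c_i\theta'_{ij},\qquad \mu_{ij}=n_{ij}+(c_i-n_i)\theta'_{ij},\qquad
\Gamma=\sum_{e:\,a_e>0}\frac{(\mu_e-a_e)^2}{\mu_e+a_e}.
\]
We call $\Gamma$ the \emph{gap}. Since $\mu_{ij}-a_{ij}=n_{ij}-n_i\theta'_{ij}$, it is zero if and only if $\Delta^*=0$.

\begin{prop}
\label{prop:gap}
Let $\thetamin$ be the smallest positive entry of $\theta'$, and let $\rho=\min_{i:\,c_i>0}n_i/c_i$. Then
\[
\frac{\rho\,\Delta^*}{8+6|\log\thetamin|}\ \le\ \Gamma\ \le\ 2\Delta^* .
\]
\end{prop}

For known endpoints $\rho=1$. Otherwise $\rho$ is small only if some vertex is very likely to be the last one in most paths containing it. Both propositions are proved in Appendix~\ref{app:props}.

\section{Monotonicity and Sample Size}
\label{sec:mono}

We begin with the result that compares most directly with \eqref{eq:old1} and \eqref{eq:old2}.

\begin{thm}
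\label{thm:smooth}
Let $\epsilon>0$ and $\beta=\min\{1/48,\ \epsilon/(80d+17\sum_mN_m)\}$. If
\[
L_m\ \ge\ \frac{b_m}{\beta}\log\frac{2(d+T)}{\delta}\qquad\text{for all } m,
\]
then the smoothed update $\widehat\theta$ satisfies $\Delta(\widehat\theta)\ge\Delta^*-\epsilon$ with probability at least $1-\delta$.
\end{thm}

The proof is in Appendix~\ref{app:smooth}. For paths of equal length and $\epsilon\le TN^2$, this sample size is at most the square root of \eqref{eq:old1}, apart from constants and logarithms.

To compare with \eqref{eq:old2}, take $\epsilon=\Delta^*/2$ and write $x=\sum_mN_m/\Delta^*$. Then
\[
1/\beta\le\max\{48,\,194Nx\}\le 27N(1+2x)^2 .
\]
The posterior probabilities of the possible first vertices sum to one, so $1/\lambda>N$. Also $d+T\le2\sum_mN_m^2$. The sample size of Theorem~\ref{thm:smooth} therefore never exceeds \eqref{eq:old2}, constants included. It secures half of the exact gain without any assumption on $\lambda$.

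The dependence on $T$ and $d$ remains because the whole EM step is being estimated. Our main result shows that monotonicity alone costs much less.

\begin{thm}
\label{thm:damped}
Let $0<\eta\le1/50$ and $M\ge1$. With probability at least $1-\delta$, the damped update computed from $M$ sweeps satisfies
\[
\Delta(\theta^\eta)\ \ge\ \eta\left(\frac{\Gamma}{4}-500\,\frac{N\log(2/\delta)+\eta d}{M}\right).
\]
In particular, suppose that $\Gamma>0$ and take $\eta=\min\{1/50,\ N\log(2/\delta)/d\}$. If
\begin{equation}
M\ \ge\ \frac{8000\,N\log(2/\delta)}{\Gamma},
\label{eq:M}
\end{equation}
then $\Delta(\theta^\eta)\ge\eta\Gamma/8>0$ with probability at least $1-\delta$.
\end{thm}

The proof is in Appendix~\ref{app:damped}. Together with Proposition~\ref{prop:reject}, it gives a strictly monotonic update with probability $1-\delta$ from
\begin{equation}
L_m=O\left(b_m\Big(\frac{N\log(2/\delta)}{\Gamma}+\log\frac{2T}{\delta}\Big)\right)
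\label{eq:new}
\end{equation}
importance samples. The number of observations, which enters \eqref{eq:old2} quadratically, survives only in an additive logarithm. For known endpoints, $1/\Gamma$ may be replaced in \eqref{eq:new} by $(1+|\log\thetamin|)/\Delta^*$.

Fewer samples force a shorter step. For any $M$ satisfying \eqref{eq:M}, the choice $\eta=\min\{1/50,\ M\Gamma/(8000d)\}$ gives
\begin{equation}
\Delta(\theta^\eta)\ \ge\ \min\Big\{\frac{\Gamma}{400},\ \frac{M\Gamma^2}{64000\,d}\Big\}
\label{eq:trade}
\end{equation}
with probability at least $1-\delta$. Thus $O((d+N\log(2/\delta))/\Gamma)$ sweeps gain a constant fraction of $\Gamma$.

Like \eqref{eq:old2}, the sample size \eqref{eq:M} depends on a quantity that the user does not know. We remove this dependence with a computable lower confidence bound. Let $\check n$ be the average count matrix of $M$ further independent sweeps, let $t=\log(4/\delta)$, and put
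\[
\underline\Delta=\sum_{e:\,a_e>0}\check n_e\log\Big(1+\log\frac{\theta^\eta_e}{\theta'_e}\Big)-\frac{Nt}{M}.
\]
This is well defined for $\eta\le1/50$, because $\theta^\eta_e\ge(1-\eta)\theta'_e$.

\begin{thm}
\label{thm:cert}
Let $t=\log(4/\delta)$ and $\eta=\min\{1/50,\ \sqrt{Nt/d}\}$. For every $M\ge1$, with probability at least $1-\delta$,
\[
\Delta(\theta^\eta)\ \ge\ \underline\Delta\ \ge\ \frac{\eta\Gamma}{4}-\frac{512\,Nt}{M}.
\]
On this event, $\underline\Delta\ge\eta\Gamma/8>0$ whenever $\Gamma>0$ and
\begin{equation}
M\ \ge\ \frac{4096\,\max\{\sqrt{Ndt},\ 50Nt\}}{\Gamma}.
\label{eq:Mcert}
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:cert}. The theorem gives a rule that needs no knowledge of $\Gamma$, $\Delta^*$ or $\lambda$. At stage $r=1,2,\dots$, use $M=2^r$ and confidence parameter $\delta/(r(r+1))$, and accept the first update with $\underline\Delta>0$. By the union bound, with probability at least $1-\delta$ any accepted update is strictly monotonic, and acceptance occurs no later than the first stage at which \eqref{eq:Mcert} holds. Dividing $\delta$ among the EM iterations in the same way makes every accepted update of an entire run strictly monotonic with probability at least $1-\delta$.

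\section{Lower Bounds}
\label{sec:lower}

An algorithm with full access to the observations and unlimited time can perform the exact E-step without sampling. A lower bound must therefore restrict how the data are used. A \emph{count rule} is any randomized procedure that receives $\theta'$, the numbers $c_i$, $N$ and $d$, and the $M$ count matrices of $M$ independent sweeps. It either returns a new estimate or abstains, and abstention has gain zero. The damped update, the test of Theorem~\ref{thm:cert}, and the usual M-step applied to sweeps are all count rules.

\begin{thm}
\label{thm:lower}
Fix integers $N\ge4$, $K\ge3$ and $k\ge1$, and let $\delta<1/4$. There are an estimate $\theta'$ and data sets $\cY_0$ and $\cY_\sigma$, $\sigma\in\{-1,1\}^k$, with known endpoints and common values of $c_i$, $N$ and $d=k(2N-1)$, with the following properties. The gap of $\cY_0$ is zero, and all the $\cY_\sigma$ have the same gap $\Gamma\in[kN/(3K),\,kN/K]$. For every count rule using $M$ sweeps:
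\begin{enumerate}
\item[(a)] If on every $\cY_\sigma$ the rule is strictly monotonic with probability at least $1-\delta$, then
\[
M\ge\frac{N}{9\Gamma}\log\frac1{4\delta}.
\]
\item[(b)] Suppose that on $\cY_0$ the rule returns an estimate that is not strictly monotonic with probability at most $\delta$. If on every $\cY_\sigma$ it abstains with probability at most $1/2$, then
\[
M\ge\frac{1}{3\Gamma}\sqrt{Nd\log\frac1{4\delta}} .
\]
\item[(c)] On some $\cY_\sigma$, with probability at least $1/2$, the gain of the rule is at most
\[
\frac{216M\Gamma^2}{d}+\frac{18\Gamma}{k}.
\]
\item[(d)] If $k\ge16$ and $M<d/(36\Gamma)$, then on every $\cY_\sigma$ the undamped update $\widehat n_{ij}/\widehat n_i$ has $\Delta<0$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. In these examples $\thetamin=1/2$, so $\Gamma$ and $\Delta^*$ agree up to absolute constants. For $\delta\le1/8$, part (a) matches \eqref{eq:M} up to a constant factor, and parts (a) and (b) together match \eqref{eq:Mcert}. When $M\ge N/\Gamma$, the bound in (c) is at most $252M\Gamma^2/d$, which matches \eqref{eq:trade}. Part (d) shows that no sharper analysis of the undamped M-step could give the rate \eqref{eq:M}, even with a perfect sampler.

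\section{Discussion and Open Questions}
\label{sec:disc}

We have determined, up to constants and within the class of count rules, the worst-case number of sweeps needed to ascend, to certify ascent, and to gain a constant fraction of the gap. The upper bounds imply an increase of the likelihood. The lower bounds concern the criterion $\Delta$ used in \cite{rfn}. Since the likelihood can increase even when $\Delta<0$, they do not settle the cost of increasing the likelihood by other means.

Our results reduce the dependence on $b_m$ in \eqref{eq:old1} to a linear one, but they do not remove it, and they do not by themselves give polynomial running time. Consider one observation of $2h$ vertices with unknown endpoints. Let every row of $\theta'$ be proportional to a fixed vector with $h$ entries equal to $1$ and $h$ entries equal to $2$. The posterior is uniform. The sequential sampler of \cite{rfn} chooses each next vertex among the unused ones in proportion to $\theta'$. It gives an ordering that lists the light vertices first the weight
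\[
\prod_{r=1}^h\frac{2h+r}{h+r}\ge(3/2)^h .
\]
It would be useful to know how far $b_m$ can be replaced by a moment of the weights while keeping the logarithmic dependence on $T$ in \eqref{eq:new}.

For unknown endpoints, expressing \eqref{eq:new} through $\Delta^*$ costs the factor $1/\rho$ of Proposition~\ref{prop:gap}. Theorem~\ref{thm:smooth} has no such factor. We do not know whether it is necessary in a bound that is independent of $d$.

\appendix

\section{Proofs of Propositions~\ref{prop:reject} and~\ref{prop:gap}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:reject}]
Let $t=\log(3T/\delta)$, fix $m$, and write $b=b_m\ge1$. The computable weight is $z=CP_m/R_m$ for an unknown $C>0$. It has mean $C$ and lies in $[0,Cb]$. Let $\bar z$ be the average weight of $\lceil8bt\rceil$ preliminary samples. By the multiplicative Chernoff bounds, $C/2\le\bar z\le2C$ except with probability $2e^{-t}$.

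Draw $\lceil8b(M+4t)\rceil$ more samples and accept each with probability $\min\{1,z/(2b\bar z)\}$. If $C/2\le\bar z\le2C$, then $z/(2b\bar z)\le1$. Hence, given $\bar z$ and the set of accepted indices, the accepted orderings are independent with law $P_m$. Each sample is accepted with probability $C/(2b\bar z)\ge1/(4b)$, so the expected number of acceptances is at least $2M+8t$. The probability of fewer than $M$ is at most $e^{-t}$. Keep the first $M$.

The number of samples is at most $8b(M+5t)+2\le8b(M+6t)$. Run the procedure independently for each $m$ and apply the union bound.
\end{proof}

Here and below, let $\psi(x,y)=x\log(x/y)-x+y$ for $x\ge0$ and $y>0$. Applying $\log u\le u-1$ to $u=\sqrt{y/x}$ and to $u=x/y$ gives
\begin{equation}
(\sqrt x-\sqrt y)^2\ \le\ \psi(x,y)\ \le\ (x-y)^2/y .
\label{eq:psi}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Put $a^0_{ij}=n_i\theta'_{ij}$. Pairs with $a^0_e=0$ contribute to neither $\Gamma$ nor $\Delta^*$. For the other pairs let $\gamma_e=(n_e-a^0_e)^2/(n_e+a^0_e)$. We have
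\[
\mu_e-a_e=n_e-a_e^0,\qquad \tfrac{\rho}{2}(\mu_e+a_e)\le n_e+a^0_e\le\mu_e+a_e .
\]
Therefore $\frac\rho2\sum_e\gamma_e\le\Gamma\le\sum_e\gamma_e$. Also $\Delta^*=\sum_e\psi(n_e,a^0_e)$.

The upper bound follows from $\gamma_e\le2(\sqrt{n_e}-\sqrt{a_e^0})^2$ and \eqref{eq:psi}. For the lower bound, if $n_e\le3a^0_e$, then \eqref{eq:psi} gives $\psi(n_e,a^0_e)\le4\gamma_e$. Otherwise $\gamma_e\ge n_e/3$, and
\[
\psi(n_e,a_e^0)\le n_e\log(n_e/a^0_e)\le3\gamma_e|\log\thetamin|.
\]
Thus $\Delta^*\le(4+3|\log\thetamin|)\sum_e\gamma_e$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

We first bound the loss by a weighted squared error in the counts, and then control this error one pair at a time. Let $n_i^+$ denote the row sums of \eqref{eq:smooth}. For each row with $n_i>0$,
\[
\sum_{j:\,n_{ij}>0}n_{ij}\log\frac{\theta^*_{ij}}{\widehat\theta_{ij}}
=\sum_{j:\,(i,j)\in\cE}\psi(n_{ij},n^+_{ij})-\psi(n_i,n_i^+).
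\]
It follows from \eqref{eq:psi} that
\begin{equation}
\Delta^*-\Delta(\widehat\theta)\ \le\ \sum_{e\in\cE}\frac{(n^+_e-n_e)^2}{n^+_e}.
\label{eq:loss}
\end{equation}

Let $t=\log(2(d+T)/\delta)$, and define
\[
\widetilde n_e=\sum_m\frac1{L_m}\sum_lz_{m,l}\,\mathbb{I}\{e\in\tau^{m,l}\},\qquad
\bar z_m=\frac1{L_m}\sum_lz_{m,l}.
\]
These have means $n_e$ and $1$, and each is a sum of independent variables in $[0,\beta/t]$. By Bernstein's inequality, such a sum $Y$ satisfies $|Y-\E Y|\le\sqrt{2\beta\,\E Y}+\beta$ except with probability $2e^{-t}$. Since $\beta\le1/48$, with probability at least $1-\delta$ we have, for all $e\in\cE$ and all $m$,
\[
|\widetilde n_e-n_e|\le\sqrt{2\beta n_e}+\beta,\qquad |\bar z_m-1|\le\sqrt{3\beta}\le\tfrac14 .
\]

Work on this event. Using $\sqrt{2\beta n_e}\le n_e/2+\beta$, the first inequality gives
\[
\widetilde n_e+3\beta\ge n_e/2+\beta,\qquad
(\widetilde n_e+3\beta-n_e)^2\le4\beta n_e+32\beta^2\le32\beta(\widetilde n_e+3\beta).
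\]
The second gives
\[
n_e^+\ge\tfrac45(\widetilde n_e+3\beta),\qquad
|n^{\rm w}_e-\widetilde n_e|\le\tfrac43\sqrt{3\beta}\,\widetilde n_e,\qquad
\sum_e\widetilde n_e\le\tfrac54\sum_mN_m .
\]
Consequently
\[
\frac{(n_e^+-n_e)^2}{n_e^+}\le\frac{2(\widetilde n_e+3\beta-n_e)^2+2(n^{\rm w}_e-\widetilde n_e)^2}{n_e^+}
\le80\beta+\tfrac{40}{3}\beta\,\widetilde n_e .
\]
Summing in \eqref{eq:loss} yields $\Delta^*-\Delta(\widehat\theta)\le\beta(80d+17\sum_mN_m)\le\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:damped}}
\label{app:damped}

We bound from below a quantity $\Phi\le\Delta(\theta^\eta)$, which will also be used for Theorem~\ref{thm:cert}. We split $\Phi$ into a deterministic gain, a linear noise term and a convex remainder. The dimension enters only through the mean of the remainder. All sums over $e$ range over the pairs with $a_e>0$, which include every pair that a posterior draw can use.

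For an ordering $\tau$, let $X(\tau)$ be its indicator matrix. If the endpoints are unknown, replace the zero row belonging to the last vertex of $\tau$ by the corresponding row of $\theta'$. The entries of $X(\tau)$ lie in $[0,1]$, and their sum is at most $\bar N=N+1\le3N/2$. Let $X^1,\dots,X^{TM}$ be the independent matrices obtained from the $M$ sweeps, and let $\widehat\mu=M^{-1}\sum_qX^q$. Then $\widehat\mu_{ij}=\widehat n_{ij}+(c_i-\widehat n_i)\theta'_{ij}$, so that
\[
\E\widehat\mu=\mu,\qquad\sum_e\widehat\mu_e=\sum_ea_e,\qquad
v_e:=\frac{\theta^\eta_e}{\theta'_e}-1=\eta\Big(\frac{\widehat\mu_e}{a_e}-1\Big)\ge-\eta .
\]

Put $\ell_e=\log(1+v_e)$ and $f(v)=v/(1+2v)$. We claim that
\begin{equation}
\Delta(\theta^\eta)=\sum_en_e\ell_e\ \ge\ \sum_en_e\frac{\ell_e}{1+\ell_e}\ \ge\ \sum_en_ef(v_e)\ \ge\ \Phi:=\sum_e\mu_ef(v_e).
\label{eq:chain}
\end{equation}
The first inequality holds because $\ell_e>-1$. The second follows from $\ell_e\ge v_e/(1+v_e)$, since $x/(1+x)$ is increasing on $(-1,\infty)$. The third holds because $c_i\ge n_i$ and $\sum_j\theta'_{ij}f(v_{ij})\le\sum_j\theta'_{ij}v_{ij}=0$.

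\begin{prop}
\label{prop:Phi}
For $0<\eta\le1/50$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
\Phi\ \ge\ \eta\Big(\frac\Gamma4-500\,\frac{Nt+\eta d}{M}\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: decomposition.} Let $h(v)=v^2/(1+|v|)$. This function is convex and continuously differentiable, and
\begin{equation}
h(v)\le v^2,\qquad h(v+w)\le2h(v)+2h(w),\qquad h'(v)^2\le\frac{4h(v)}{1+|v|}.
\label{eq:h}
\end{equation}
The middle inequality follows from convexity and $h(2v)\le4h(v)$. The last follows from $|h'(v)|\le2|v|/(1+|v|)$. For $v\ge-1/8$, the function $f$ is increasing and
\[
f(v)=v-\frac{2v^2}{1+2v}\ \ge\ v-3h(v).
\]

The ratio $\mu_e/a_e$ may be arbitrarily large, so we truncate it. Define
\[
s_e=\max\{a_e,\mu_e/3\},\qquad u_e=\frac{\mu_e}{s_e}-1\in[-1,2],\qquad
w_e=\eta\,\frac{\widehat\mu_e-\mu_e}{s_e},\qquad g_e=\mu_eu_e-\mu_e+a_e .
\]
If $\mu_e\le3a_e$, then $g_e=(\mu_e-a_e)^2/a_e=a_eu_e^2$. Otherwise $u_e=2$ and $g_e=\mu_e+a_e$. These two cases show that
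\begin{equation}
\mu_eu_e^2\le4g_e,\qquad G:=\sum_eg_e\ge\Gamma .
\label{eq:g}
\end{equation}

Since $s_e\ge a_e$ and $\widehat\mu_e\ge0$, we have $v_e\ge\eta(\widehat\mu_e/s_e-1)=\eta u_e+w_e\ge-\eta$. Hence
\[
f(v_e)\ge\eta u_e+w_e-6\eta^2u_e^2-6h(w_e).
\]
Multiply by $\mu_e$, subtract $\eta(\widehat\mu_e-a_e)$, and use $\mu_ew_e=\eta(1+u_e)(\widehat\mu_e-\mu_e)$. This gives
\[
\mu_ef(v_e)-\eta(\widehat\mu_e-a_e)\ \ge\ \eta g_e+\eta u_e(\widehat\mu_e-\mu_e)-6\eta^2\mu_eu_e^2-6\mu_eh(w_e).
\]
The subtracted terms sum to zero, and $6\eta^2\mu_eu_e^2\le24\eta^2g_e\le\eta g_e/2$. Therefore
\begin{equation}
\Phi\ge\frac{\eta G}{2}+\eta\Lambda-6Z,\qquad
\Lambda=\sum_eu_e(\widehat\mu_e-\mu_e),\qquad Z=\sum_e\mu_eh(w_e).
\label{eq:decomp}
\end{equation}

\emph{Step 2: the linear term.} Let $\xi_q=\sum_eu_eX^q_e\ge-\bar N$, so that $M\Lambda=\sum_q(\xi_q-\E\xi_q)$. By the Cauchy--Schwarz inequality and \eqref{eq:g},
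\[
\sum_q\E\xi_q^2\le\bar NM\sum_e\mu_eu_e^2\le4\bar NMG .
\]
Let $\alpha=1/(16\bar N)$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, independence gives $\E e^{-\alpha M\Lambda}\le\exp(4\alpha^2\bar NMG)$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}
\Lambda\ \ge\ -\frac G4-\frac{16\bar Nt}{M}.
\label{eq:lin}
\end{equation}

\emph{Step 3: the mean of the remainder.} We have $\var(\widehat\mu_e)\le\mu_e/M$ and $\mu_e\le3s_e$. Each pair therefore contributes at most $9\eta^2/M$ to $\E Z$.

A pair $(i,j)\notin\cE$ has $\mu_{ij}>0$ only if the endpoints are unknown and $i$ is an observed vertex. In that case $X^q_{ij}\le\theta'_{ij}$, so $\var(\widehat\mu_{ij})\le\theta'_{ij}\mu_{ij}/M$. All such pairs in one row together contribute at most $9\eta^2/M$. There are at most $d$ of these rows, since $(0,i)\in\cE$ for each of them. Thus
\[
\E Z\le18\eta^2d/M .
\]

\emph{Step 4: concentration of the remainder.} We use a result of Boucheron, Lugosi and Massart \cite[Theorem~5]{blm}. Let $Z\ge0$ be a bounded function of independent variables, and let $Z^{(q)}$ be its value when the $q$th variable is replaced by an independent copy. Let $V_+=\sum_q\E'(Z-Z^{(q)})_+^2$, where $\E'$ averages over the copies only. If $V_+\le\kappa Z$ for a constant $\kappa>0$, then
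\[
\log\E e^{xZ}\le\frac{x\,\E Z}{1-\kappa x}\qquad\text{for }0<x<1/\kappa .
\]
Taking $x=1/(2\kappa)$ shows that $Z\le2\E Z+2\kappa t$ with probability at least $1-e^{-t}$.

Our $Z$ is a convex function of $\widehat\mu$, with partial derivatives $D_e=\eta(\mu_e/s_e)h'(w_e)$. Let $\widetilde X^q$ be the independent copy of $X^q$. Convexity gives $Z-Z^{(q)}\le M^{-1}\sum_eD_e(X^q_e-\widetilde X^q_e)$, and then the Cauchy--Schwarz inequality gives
\[
(Z-Z^{(q)})_+^2\le\frac{2\bar N}{M^2}\sum_eD_e^2(X_e^q+\widetilde X^q_e),
\qquad\text{so}\qquad
V_+\le\frac{2\bar N}{M}\sum_eD_e^2(\widehat\mu_e+\mu_e).
\]
Now $\widehat\mu_e+\mu_e\le6s_e+s_e|w_e|/\eta\le(s_e/\eta)(1+|w_e|)$. By the last inequality in \eqref{eq:h},
\[
D_e^2(\widehat\mu_e+\mu_e)\le4\eta\,\frac{\mu_e^2}{s_e}\,h(w_e)\le12\eta\,\mu_eh(w_e).
\]
We may therefore take $\kappa=24\eta\bar N/M$. With probability at least $1-e^{-t}$,
\begin{equation}
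Z\ \le\ \frac{36\eta^2d+48\eta\bar Nt}{M}.
\label{eq:Z}
\end{equation}

Inserting \eqref{eq:lin} and \eqref{eq:Z} into \eqref{eq:decomp} gives
\[
\Phi\ge\eta\Big(\frac G4-\frac{304\bar Nt+216\eta d}{M}\Big).
\]
The proposition follows from $G\ge\Gamma$ and $\bar N\le3N/2$.
\end{proof}

The first assertion of Theorem~\ref{thm:damped} follows from \eqref{eq:chain} and Proposition~\ref{prop:Phi} with $t=\log(2/\delta)$. For the second, $\eta d\le Nt$, so \eqref{eq:M} gives $500(Nt+\eta d)/M\le\Gamma/8$. \qed

\section{Proof of Theorem~\ref{thm:cert}}
\label{app:cert}

Keep the notation of Appendix~\ref{app:damped}, and condition on the first $M$ sweeps. An ordering $\tau$ contains at most $N$ pairs. For positive numbers $x_e$, the arithmetic--geometric mean inequality, padded with ones, gives
\[
\prod_{e\in\tau}x_e^{1/N}\le1+\frac1N\sum_{e\in\tau}(x_e-1).
\]
Take expectations and multiply over the $TM$ independent orderings in the second batch. This yields
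\[
\E\exp\Big(\frac MN\sum_e\check n_e\log x_e\Big)\le\exp\Big(\frac MN\sum_en_e(x_e-1)\Big).
\]
Let $U=\sum_e\check n_e\log(1+\ell_e)$. The choices $x_e=1+\ell_e$ and $x_e=1/(1+\ell_e)$, together with \eqref{eq:chain}, give
\[
\E e^{MU/N}\le e^{M\Delta(\theta^\eta)/N},\qquad\E e^{-MU/N}\le e^{-M\Phi/N}.
\]
By Markov's inequality, with probability at least $1-2e^{-t}$,
\[
\Delta(\theta^\eta)\ \ge\ U-\frac{Nt}M\ =\ \underline\Delta\ \ge\ \Phi-\frac{2Nt}{M}.
\]

Our choice of $\eta$ ensures that $500\eta(Nt+\eta d)\le510Nt$. Proposition~\ref{prop:Phi} thus gives $\Phi\ge\eta\Gamma/4-510Nt/M$, except with probability $2e^{-t}$. The total failure probability is at most $4e^{-t}=\delta$. Finally, \eqref{eq:Mcert} is equivalent to $512Nt/M\le\eta\Gamma/8$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first construct the data sets and compute the law of a count matrix. The four assertions are then proved in turn.

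The network consists of $k$ disjoint blocks. Label the vertices of one block $1,\dots,N$, and consider the paths
\[
F^+=(1,2,3,\dots,N-1,N),\qquad F^-=(1,N-1,N-2,\dots,2,N).
\]
Since $N\ge4$, every vertex $i<N$ has different successors on the two paths. Let $\theta'$ give each of these successors probability $1/2$, and let $\theta'_{N1}=1$. A \emph{long observation} consists of the whole block, with source $1$ and destination $N$. Its second vertex must be $2$ or $N-1$, and the rest of the ordering is then forced. Its posterior is therefore uniform on $\{F^+,F^-\}$.

A block of type $0$ carries $K$ long observations. A block of type $\pm1$ carries $K-1$ long observations and the $N-1$ edges of $F^\pm$, each as a two-vertex observation with known source and destination. In $\cY_0$ every block has type $0$. In $\cY_\sigma$, block $r$ has type $\sigma_r$. In all cases $c_i=K$ for $i<N$, $c_N=0$, and $d=k(2N-1)$.

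In a block of type $s$, the edges of $F^\pm$ have $n_e=(K\pm s)/2$ and $a_e=K/2$. Hence $\cY_0$ has gap zero, and every $\cY_\sigma$ has
\begin{equation}
\Gamma=\frac{2Kk(N-1)}{4K^2-1}\in\Big[\frac{kN}{3K},\frac{kN}{K}\Big],
\qquad\text{so}\qquad K\ge\frac{kN}{3\Gamma}\ge\frac d{6\Gamma}.
\label{eq:K}
\end{equation}
Write $\Delta_0$ and $\Delta_\sigma$ for the corresponding gain functions. Then $\Delta_\sigma+\Delta_{-\sigma}=2\Delta_0\le0$.

In one sweep, all edges of $F^+$ in a given block receive a common count $J$, and all edges of $F^-$ receive $K-J$. For type $0$, $J$ is binomial with parameters $K$ and $1/2$. For type $-1$ it is binomial with parameters $K-1$ and $1/2$, and for type $1$ it is one plus such a variable. Put $\zeta=2J/K-1$. Comparing binomial coefficients shows that the law for type $\pm1$ has density $1\pm\zeta$ with respect to the law for type $0$. Moreover,
\begin{equation}
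\E_0\zeta=0,\qquad\E_0\zeta^2=\frac1K,\qquad\E_0\sqrt{(1+\zeta)(1-\zeta)}\ \ge\ 1-\frac1K .
\label{eq:zeta}
\end{equation}
The variables $J$ are independent across blocks and sweeps.

\medskip\noindent\emph{Proof of (a).}
Fix $\sigma$, and let $p$ and $q$ be the laws of the $M$ count matrices under $\cY_\sigma$ and $\cY_{-\sigma}$. No estimate is strictly monotonic for both data sets. The two failure probabilities therefore sum to at least $\sum\min\{p,q\}$. By the Cauchy--Schwarz inequality and \eqref{eq:zeta},
\[
2\delta\ge\sum\min\{p,q\}\ge\frac12\Big(\sum\sqrt{pq}\Big)^2\ge\frac12\Big(1-\frac1K\Big)^{2kM}\ge\frac12e^{-3kM/K}.
\]
Thus $M\ge\frac{K}{3k}\log\frac1{4\delta}$, and \eqref{eq:K} gives the claim.

\medskip\noindent\emph{Proof of (b).}
No estimate is strictly monotonic for $\cY_0$, so there the rule returns an estimate with probability at most $\delta$. Let $H$ be the density of the count matrices under a uniformly random $\sigma$, relative to their law under $\cY_0$. By \eqref{eq:zeta},
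\[
\E_0H^2=\Big(\frac{(1+1/K)^M+(1-1/K)^M}{2}\Big)^k\le\cosh^k(M/K)\le e^{kM^2/(2K^2)} .
\]
Under random $\sigma$ the rule returns an estimate with probability at least $1/2$. The Cauchy--Schwarz inequality gives $1/4\le\delta\,\E_0H^2$, and so
\[
M\ge K\sqrt{\frac2k\log\frac1{4\delta}}.
\]
Now use \eqref{eq:K} and $2kN\ge d$.

\medskip\noindent\emph{Proof of (c).}
Treat abstention as returning $\theta'$. An output that gives probability zero to an edge of $F^+$ or $F^-$ has gain $-\infty$, and may be replaced by $\theta'$. Renormalizing a row onto its two successors cannot decrease the gain. We may therefore assume that each row $i<N$ gives its successors the probabilities $e^{\pm x}/(2\cosh x)$, for some real $x$ depending on the row. In block $r$, this row contributes $\sigma_rx-K\log\cosh x$.

For $|x|>1$ the contribution is negative, because $\log\cosh x\ge|x|\log\cosh1>|x|/3$. For $|x|\le1$ we have $\log\cosh x\ge x^2/3$. Let $W_r$ be the sum of the values $x$ in block $r$ with $|x|\le1$. Put $V=\sum_rW_r^2$ and $\nu=K/(3N)$. The Cauchy--Schwarz inequality gives
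\[
\Delta_\sigma\le\sum_r\sigma_rW_r-\nu V .
\]

Let $\sigma$ be uniformly random. Given the count matrices and the internal randomness of the rule, the $W_r$ are fixed and the $\sigma_r$ are independent. Denote their conditional means by $\bar\sigma_r$. By Chebyshev's inequality, $\sum_r(\sigma_r-\bar\sigma_r)W_r\le2\sqrt V$ with probability at least $3/4$. On this event,
\[
\Delta_\sigma\le\Big(2\sqrt V-\frac{\nu V}2\Big)+\sum_r\Big(\bar\sigma_rW_r-\frac{\nu W_r^2}2\Big)
\le\frac2\nu+\frac1{2\nu}\sum_r\bar\sigma_r^2 .
\]
Let $p$ and $q$ now be the laws of the $M$ counts in a single block of type $1$ and of type $-1$. By \eqref{eq:zeta},
\[
\E\bar\sigma_r^2=\frac12\sum\frac{(p-q)^2}{p+q}\le\sum(\sqrt p-\sqrt q)^2\le2\Big(1-\Big(1-\frac1K\Big)^M\Big)\le\frac{2M}K .
\]
Hence $\sum_r\bar\sigma_r^2\le8kM/K$ with probability at least $3/4$. With probability at least $1/2$ both events occur, and then \eqref{eq:K} gives
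\[
\Delta_\sigma\le\frac{kN}{K}\Big(\frac{12M}K+\frac6k\Big)\le\frac{216M\Gamma^2}d+\frac{18\Gamma}k .
\]
The probability of this inequality is at least $1/2$ on average over $\sigma$, so it is at least $1/2$ for some $\sigma$.

\medskip\noindent\emph{Proof of (d).}
In block $r$, the undamped update differs from $\theta^*$ on every edge of $F^+$ by the same amount $Y_r$. This variable is a sum of $M(K-1)$ independent symmetric signs divided by $2MK$. Thus
\[
\E Y_r^2=\frac{K-1}{4MK^2}\ge\frac1{6MK},\qquad\var(Y_r^2)\le2(\E Y_r^2)^2 .
\]
By Chebyshev's inequality, $\sum_rY_r^2\ge k/(12MK)$ with probability at least $1-8/k\ge1/2$. On this event, Pinsker's inequality applied to each row gives
\[
\Delta^*-\Delta\ \ge\ 2K(N-1)\sum_rY_r^2\ \ge\ \frac{k(N-1)}{6M}.
\]
On the other hand, \eqref{eq:psi} gives $\Delta^*\le k(N-1)/K$. So $\Delta<0$ whenever $M<K/6$. By \eqref{eq:K}, this holds whenever $M<d/(36\Gamma)$. \qed

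\begin{thebibliography}{99}

\bibitem{bauer}
E.~Bauer, D.~Koller, and Y.~Singer.
Update rules for parameter estimation in Bayesian networks.
In \emph{Proc. Uncertainty in Artificial Intelligence}, 1997.

\bibitem{bollapragada}
R.~Bollapragada, R.~Byrd, and J.~Nocedal.
Adaptive sampling strategies for stochastic optimization.
\emph{SIAM Journal on Optimization}, 28(4):3312--3343, 2018.

\bibitem{booth}
J.~G. Booth and J.~P. Hobert.
Maximizing generalized linear mixed model likelihoods with an automated Monte Carlo EM algorithm.
\emph{Journal of the Royal Statistical Society B}, 61(1):265--285, 1999.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
Concentration inequalities using the entropy method.
\emph{Annals of Probability}, 31(3):1583--1614, 2003.

\bibitem{caffo}
B.~S. Caffo, W.~Jank, and G.~L. Jones.
Ascent-based Monte Carlo expectation-maximization.
\emph{Journal of the Royal Statistical Society B}, 67(2), 2005.

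\bibitem{delyon}
B.~Delyon, M.~Lavielle, and E.~Moulines.
Convergence of a stochastic approximation version of the EM algorithm.
\emph{Annals of Statistics}, 27(1):94--128, 1999.

\bibitem{diakonikolas}
I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price.
Sample-optimal identity testing with high probability.
In \emph{Proc. ICALP}, 2018.

\bibitem{fort21}
G.~Fort, P.~Gach, and E.~Moulines.
Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence.
arXiv:2012.14670.

\bibitem{fort03}
G.~Fort and E.~Moulines.
Convergence of the Monte Carlo expectation maximization for curved exponential families.
\emph{Annals of Statistics}, 31(4):1220--1259, 2003.

\bibitem{gripon}
V.~Gripon and M.~Rabbat.
Reconstructing a graph from path traces.
arXiv:1301.6916.

\bibitem{han}
Y.~Han, S.~Jana, and Y.~Wu.
Optimal prediction of Markov chains with and without spectral gap.
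arXiv:2106.13947.

\bibitem{mourtada}
J.~Mourtada.
Estimation of discrete distributions in relative entropy, and the deviations of the missing mass.
arXiv:2504.21787.

\bibitem{neath}
R.~C. Neath.
On convergence properties of the Monte Carlo EM algorithm.
arXiv:1206.4768.

\bibitem{paninski}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete data.
\emph{IEEE Transactions on Information Theory}, 54(10):4750--4755, 2008.

\bibitem{rfn}
M.~G. Rabbat, M.~A.~T. Figueiredo, and R.~D. Nowak.
Network inference from co-occurrences.
\emph{IEEE Transactions on Information Theory}, 54(9):4053--4068, 2008.
Theorem numbers refer to arXiv:cs/0605100.

\bibitem{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{waudby}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society B}, 86(1):1--27, 2024.

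\bibitem{wei}
G.~C.~G. Wei and M.~A. Tanner.
A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms.
\emph{Journal of the American Statistical Association}, 85:699--704, 1990.

\end{thebibliography}

\end{document}
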